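# Online Bandits with (Correlated) Offline Drift: Tight Regret for Every Drift Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Historical data and simulators usually err in a correlated way, since a single change in the environment moves many arms together. We study stochastic $K$-armed bandits in which the offline estimate of the mean rewards carries a Gaussian error with an arbitrary known covariance, plus an unknown shift in an arbitrary known subspace. For every such drift structure, we determine the minimax regret over $T$ rounds up to factors polynomial in $\log T$ and $\log\log K$. The answer is the value of an experimental design problem whose criterion is a Gaussian width. It remains tight with exponentially many arms, where existing general characterizations can lose polynomial factors. The main contribution is the lower bound, which holds against all adaptive policies. It also shows that, for every finite action set, the linear bandit regret of its hardest subset is determined by the Gaussian width, although adaptive sampling is known to beat fixed designs polynomially on particular sets. In complement, we determine the minimax regret under a worst-case drift bound in an arbitrary norm, up to factors polynomial in $\log(KT)$. This addresses a question of Cheung and Lyu.

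## 1 Introduction

A Decision Maker (DM) who launches a product often starts with a forecast for every configuration of it, obtained from an earlier season or from a simulator. The forecast errors share causes. If customers now value battery life more than before, then every configuration with a large battery is underestimated. Moreover, the number of configurations is exponential in the number of attributes.

Cheung and Lyu [5] study bandits with $T_{\rm S}(a)$ offline samples on each arm $a$. They show that the DM needs auxiliary knowledge of the drift in order to benefit safely from the samples. When that knowledge is a bound $V(a)$ for each arm, they obtain the rate
$$\min\big\{\sqrt{KT},\; T/\sqrt{\tau_*}+TV_{\max}\big\}\tag{1}$$
up to logarithms, where $\tau_*$ solves a water-filling program. They close by asking about other ways of measuring the drift. Per-arm bounds cannot express that pulling one arm corrects the forecast on another. This raises a basic challenge: **what are offline data worth when their errors are shared across arms?**

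### 1.1 Research Intuitions and Main Contributions

A natural policy keeps a set $B$ of contending arms, runs a fixed experiment that estimates the drift uniformly on $B$, and eliminates arms. Its accuracy is the expected maximum over $B$ of the remaining error, which is a Gaussian width.

There are reasons to doubt that this is optimal. The DM needs one good arm, rather than a uniform estimate. An adaptive policy can also measure the *size* of the drift in a group of arms much more cheaply than it can learn the drift, and then concentrate on one group. Maiti, Xu and Jamieson [16] use such norm estimates to beat fixed designs by a polynomial factor in linear best arm identification. We therefore ask:

> *(Q) Is there one formula for the minimax regret under every drift structure, which remains tight for exponentially many arms?*

We answer (Q) affirmatively for Gaussian and subspace drift, with the quantity $\Gamma_T$ defined in (3).

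**An Impossibility Result.** Section 3 shows that no policy beats $\Gamma_T$ by more than a factor $O((\log T+\log\log K)^{5/2})$, apart from an additive constant. There is no assumption on the geometry or the dimension of the drift.

**A Matching Policy.** Section 4 shows that elimination attains regret $O((\Gamma_T+1)\log^3T)$. As a corollary, we determine the minimax regret of the hardest subset of any finite linear bandit action set.

**Generalization to Arbitrary Norms.** Section 5 adds a worst-case drift from an arbitrary symmetric convex set. A modulus of continuity replaces the width, and the resulting formula is tight up to $O(\log^3(KT))$.

**Technical Novelty.** The upper bounds combine known tools. The lower bound rests on three steps.

1. We convert low-regret policies into a fixed design, one entropy scale at a time.
2. We couple a hidden arm to the sum of logarithmically many independent copies of the drift. Independent runs of an adaptive policy average to a fixed design, so no single run learns much about that arm.
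3. We let the offline data select a random catalogue of contenders that contains the hidden arm. The arm stays hidden even though the policy knows the catalogue.

### 1.2 Key Insights and Managerial Implications

Firstly, the magnitude of the drift says little about the value of offline data. An arbitrarily large common shift is harmless. Small errors in many directions are costly when many arms combine them.

Secondly, cheap screening tests give no substantial worst-case advantage. The groups without a winning arm can drift just as much as the group that has one.

Thirdly, $O(\log T)$ planned experiments are enough for near-optimal worst-case regret, whatever the drift structure.

### 1.3 Related Works

**Online Learning with Offline Data.** Unbiased offline data are studied in [19] for multi-armed bandits and in [2] for linear bandits. Work on biased data uses per-arm bounds [5, 15], or Euclidean and ellipsoidal bounds on a linear parameter [11, 12]. In our model the mean rewards are arbitrary, and only the drift is structured. Modelling the bias of historical data or of a simulator as Gaussian goes back to Pocock [17] and to Kennedy and O'Hagan [14].

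**Experimental Design.** Designs that minimize a Gaussian width are due to Katz-Samuels et al. [13], and are used for regret in [21]. Our policy follows that approach. To our knowledge, matching lower bounds were available only for non-adaptive methods or for particular action sets; see [13, 16].

**General Structured Bandits.** The decision-estimation coefficient gives upper and lower bounds for general model classes [3, 4, 7, 8]. Even for convex classes, the two bounds differ through a term such as $\log K$. With exponentially many arms, this gap is polynomial in the dimension. Theorems 1 and 2 close it for all the drift structures of Section 2.

**Tools.** Our catalogue uses the soft covering idea of Wyner [22] and of Han and Verdú [10]. Section 5 uses Donoho's affine estimators [6], together with robust importance weighting as in [1].

### 1.4 Notation

We write $\mathcal A=\{1,\dots,K\}$ and assume $K,T\ge2$. For $w\in\mathbb R^K_{\ge0}$, let $w(B)=\sum_{a\in B}w(a)$ and $|w|=w(\mathcal A)$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $e_a$ is a standard basis vector, and $Z$ is a standard Gaussian vector. The letter $C$ denotes absolute constants that may change between lines. We set
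$$L=\lceil C_0(\log T+\log\log 8K)\rceil,$$
where $C_0$ is a large absolute constant. Appendix A states the standard facts that we use.

## 2 Model: Multi-armed Bandits with Correlated Offline Drift

The online means form an unknown vector $\mu\in[0,1]^K$. In the warm-start phase, the DM receives the offline estimate
$$\hat X=\mu+\Phi^{\rm r}G+\Phi^{\rm f}u.\tag{2}$$
Here $G$ is a standard Gaussian vector, and $u$ is an arbitrary unknown vector. In round $t=1,\dots,T$, the DM pulls an arm $A_t$ and observes $r_t=\mu(A_t)+\mathcal N(0,1)$, with independent noise. Policies are non-anticipatory, may randomize, and know $T$. The minimax regret is
$$\mathrm{Reg}^*_T=\inf_\pi\sup_{\mu,u}\;\mathbb E\sum_{t=1}^T\Big(\max_a\mu(a)-\mu(A_t)\Big).$$

### 2.1 Auxiliary Input: The Drift Structure $\Phi$

The DM knows $\Phi=[\Phi^{\rm r}\ \Phi^{\rm f}]$. Either block may be empty, and without loss of generality $\Phi^{\rm f}$ has independent columns.

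The first block describes random errors. For example, Gaussian sample means under a Gaussian drift with kernel matrix $\Sigma$ give $\Phi^{\rm r}\Phi^{{\rm r}\top}=\mathrm{diag}(1/T_{\rm S}(a))+\Sigma$. The second block lists the directions in which nothing is known about the drift. An arm $a$ with no samples contributes the column $e_a$ to it.

Let $\phi_a$ be row $a$ of $\Phi$, and let $\Lambda_0=\mathrm{diag}(I,0)$ in the two blocks. A *design* is a vector $w\in(0,\infty)^K$ of possibly fractional pull counts. Define
$$\Lambda_w=\Lambda_0+\sum_aw(a)\phi_a\phi_a^\top\succ0,\qquad d_w(a,a')=\|\Lambda_w^{-1/2}(\phi_a-\phi_{a'})\|,$$
$$W(B,w)=\mathbb E\max_{a\in B}\langle\phi_a,\Lambda_w^{-1/2}Z\rangle .$$
Both $d_w$ and $W$ decrease as $w$ grows.

If the arms in $B$ are $\epsilon$-optimal, then the regret of playing $w$ is at most
$$\mathrm{cost}_{B,\epsilon}(w)=\epsilon\,w(B)+w(\mathcal A\setminus B).$$
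Our complexity measure is
$$\Gamma_T=\sup_{\emptyset\ne B\subseteq\mathcal A,\ 0<\epsilon\le1}\min\{T\epsilon,\ c(B,\epsilon)\},\quad\text{where}\quad c(B,\epsilon)=\inf\{\mathrm{cost}_{B,\epsilon}(w):W(B,w)\le\epsilon\}.\tag{3}$$
At each accuracy, the DM either pays to resolve the contenders or accepts the loss for the whole horizon.

### 2.2 Application: Product Design Across Markets

Suppose that an arm consists of one of $k$ markets and a configuration $x\in\{\pm1\}^k$, so that $K=k2^k$. A simulator predicts each mean exactly, up to an unknown term $\langle u_j,x\rangle$ in market $j$. Then $\Phi=\Phi^{\rm f}$ has $d=k^2$ columns.

A design of mass $n$ gives some market at most $n/k$ pulls. Each coefficient of that market has variance at least $k/n$, so $W(\mathcal A,w)\ge\sqrt{2k^3/(\pi n)}$. Conversely, the Kiefer–Wolfowitz design on any $B$ makes all variances on $B$ at most $d/n$, so its width is at most $\sqrt{2d\log K/n}$. Hence
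$$\Gamma_T=\Theta\big(\min\{T,k^{3/2}\sqrt T\}\big).$$
Considering only one market gives $k\sqrt T$. So does replacing the width by the diameter, as a two-instance argument does. The results below show that the larger rate is the correct one.

## 3 An Impossibility Result

For a nonempty $E\subseteq\mathcal A$, let $g_E$ equal $3/4$ on $E$ and $1/4$ elsewhere. For $\theta=(\theta^{\rm r},\theta^{\rm f})$, let $I(E,\theta)$ be the instance
$$\mu=g_E+\Phi\theta,\qquad u=-\theta^{\rm f}.$$
Its offline estimate is $\hat X=g_E+\Phi^{\rm r}(\theta^{\rm r}+G)$. Call the instance *valid* if $\|\Phi\theta\|_\infty\le1/8$. In that case $\mu\in[0,1]^K$, and every arm outside $E$ has gap at least $1/4$.

**Theorem 1.** *Let $R\ge1$. Suppose that for every nonempty $E\subseteq\mathcal A$, some policy $\pi_E$ has expected regret at most $R$ on all valid instances $I(E,\theta)$. Then $\Gamma_T\le CL^{5/2}R$. In particular,*
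$$\mathrm{Reg}^*_T\ \ge\ \frac{\Gamma_T}{CL^{5/2}}-1 .$$

The bound thus holds even when the DM is told the set $E$ of contenders.

### 3.1 Proof for Theorem 1

Call a design $w$ *safe* if $\mathbb E\max_a|\langle\phi_a,\Lambda_w^{-1/2}Z\rangle|\le1$. Large designs are safe, and adding pulls preserves safety. For a large absolute constant $C_1$, put $t_0=\lceil C_1R\rceil$ and
$$\mathcal D(B,t)=\{v\in\mathbb R_{\ge0}^K:\ |v|\le t,\ v(\mathcal A\setminus B)\le t_0\}.$$
The next three lemmas assume the hypothesis of Theorem 1. The first is a standard change of measure.

**Lemma 1.** *Let $w$ be safe, $B\ne\emptyset$, $\delta>0$ and $t=\lceil C_1R/\delta\rceil\le T$. For some $v\in\mathcal D(B,t)$, the $d_{w+v}$-diameter of $B$ is at most $\delta$.*

*Proof.* Let $v$ be the expected pull counts of $\pi_B$ in the first $t$ rounds on $I(B,0)$. Then $v(\mathcal A\setminus B)\le2R$, so $v\in\mathcal D(B,t)$.

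Suppose that $d_{w+v}(a,a')>\delta$ for some $a,a'\in B$. Then there is $\theta$ with $\theta^\top\Lambda_{w+v}\theta=1/256$ such that $h=\Phi\theta$ satisfies $h(a)-h(a')>\delta/16$. Safety gives $\|\Lambda_w^{-1/2}\phi_b\|\le2$ for every arm $b$, so both instances $I(B,\pm\theta)$ are valid.

For any sequence of $t$ pulls, the regrets under these two instances sum to at least $t\delta/16$. Hence, for one of the signs, the corresponding regret is at least $t\delta/32$ with probability at least $1/2$ under $I(B,0)$. Over the offline estimate and $t$ rounds, the KL divergence from $I(B,0)$ to either instance is at most $\frac12\theta^\top\Lambda_{w+v}\theta$. By Pinsker's inequality, the same event has probability at least $1/4$ under the instance with that sign. So $R\ge t\delta/128$, which is false for $C_1>128$. ∎

The second lemma is the main step. It is proved in Section 3.2.

**Lemma 2.** *There is an absolute constant $\kappa\in(0,1)$ with the following property. Let $w$ be safe, $0<\gamma\le1$, $m\ge L^2/\kappa^2$ and $\delta=\gamma/\sqrt m$. Suppose that $B$ has $d_w$-diameter at most $\kappa\gamma/L$, and that $t=\lceil C_1R\sqrt L/\gamma\rceil\le T$. Then there is $v\in\mathcal D(B,t)$ such that every subset of $B$ of $d_w$-diameter at most $\delta$ can be partitioned into at most $e^m$ sets of $d_{w+v}$-diameter at most $\delta/2$.*

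**Lemma 3.** *Let $w$ be safe, $B\neq\emptyset$, and $CL^2R/T\le\epsilon\le1$. There is $v\ge0$ with $\mathrm{cost}_{B,\epsilon}(v)\le CL^{5/2}R$ and $W(B,w+v)\le\epsilon$.*

*Proof.* Set
$$\gamma=\frac{\epsilon}{3L},\qquad m_k=\frac{4^kL^2}{\kappa^2},\qquad \delta_k=\frac{\gamma}{\sqrt{m_k}}.$$
Let $k_*$ be the first $k$ with $m_k\ge\log K$. Then $k_*+1\le L$.

Apply Lemma 1 to reduce the diameter of $B$ to $\delta_0=\kappa\gamma/L$, at cost at most $CL^2R$. Then apply Lemma 2 with $m=m_0,\dots,m_{k_*-1}$ in turn, each time to the design accumulated so far. Each application costs at most $\epsilon t+t_0\le CL^{3/2}R$. The lower bound on $\epsilon$ ensures that $t\le T$ throughout.

Let $v$ be the total addition. We obtain nested partitions $\mathcal P_0=\{B\},\mathcal P_1,\dots,\mathcal P_{k_*}$. The cells of $\mathcal P_k$ have $d_{w+v}$-diameter at most $\delta_k$, and their number is at most $e^{m_0+\dots+m_{k-1}}\le e^{m_k}$. Let $\mathcal P_{k_*+1}$ consist of singletons, of which there are at most $e^{m_{k_*+1}}$.

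Choose a representative in each cell, and telescope along the representatives of the cells that contain a given arm. Fact 1(a) gives
$$W(B,w+v)\le\sum_{k=0}^{k_*}\delta_k\sqrt{2m_{k+1}}\le2\sqrt2\,L\gamma\le\epsilon.\qquad∎$$

*Proof of Theorem 1.* Since $\Gamma_T\le T$, we may assume that $T/(L^2R)$ exceeds a large constant.

We first find a cheap safe design. Given any safe $w$, apply Lemma 3 with $B=\mathcal A$ and $\epsilon=1/8$, and let $w'=w+v+16e_1$. Under $w'$, the Gaussian variable of arm 1 has standard deviation at most $1/4$. The expected range of the variables over all arms is $2W(\mathcal A,w')\le1/4$. Their expected maximum absolute value is therefore at most $1/2$.

Since $\Lambda_{w'/2}\succeq\Lambda_{w'}/2$, the design $w'/2$ is safe. Its mass is at most $|w|/2+CL^{5/2}R$. Iterating yields a safe design $w$ with $|w|\le CL^{5/2}R$.

Now apply Lemma 3 to this $w$. It gives $c(B,\epsilon)\le CL^{5/2}R$ for every $B$ and every $\epsilon\ge CL^2R/T$. For smaller $\epsilon$, we have $T\epsilon\le CL^2R$. Thus $\Gamma_T\le CL^{5/2}R$. Taking $R=\mathrm{Reg}^*_T+1$ gives the last assertion. ∎

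### 3.2 Proof for Lemma 2

Steps 1 and 2 produce absolute constants $c_0,p_0\in(0,1]$. We then choose $\kappa$ small, set $s=c_0\kappa^3/12$, and finally choose $C_0$ and $C_1$ large. Write
$$\mathcal D=\mathcal D(B,t),\qquad x_a=\Lambda_w^{-1/2}\phi_a,\qquad M_v=\sum_av(a)x_ax_a^\top.$$
Suppose that the conclusion fails for every $v\in\mathcal D$.

**Step 1: Clusters that no fixed design resolves.** Fix $v\in\mathcal D$, and let $Q=(I+M_v)^{-1}$. By taking a maximal separated set, we find $S\subseteq B$ with $\lceil e^m\rceil$ elements such that, for distinct $a,a'\in S$,
$$\|x_a-x_{a'}\|\le\delta,\qquad (x_a-x_{a'})^\top Q(x_a-x_{a'})>\delta^2/16.$$
Fix $o\in S$, and put $\xi_a=x_a-x_o$ and $\psi_a=Q\xi_a$. By Cauchy–Schwarz, the vectors $\psi_a$ are $\delta/16$-separated. Since $Q\preceq I$ and $QM_vQ\preceq I$, we also have
$$\|\psi_a\|\le\|\xi_a\|\le\delta,\qquad\psi_a^\top M_v\psi_a\le\delta^2.\tag{4}$$
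Sudakov's inequality gives $\mathbb E\max_{a\in S}\langle\psi_a,Z\rangle\ge2c_0\gamma$ for an absolute constant $c_0$.

Call $\omega=(S,o,Q)$ a *cluster*. With $\beta=2m/(c_0\gamma)$, define distributions on $S$ by
$$p_\omega(a\mid z)\propto e^{\beta\langle\psi_a,z\rangle},\qquad\nu_\omega(a)=\mathbb E\,p_\omega(a\mid Z).$$
Let $a\sim p_\omega(\cdot\mid Z)$. The conditional mean of $\langle\psi_a,Z\rangle$ is within $(\log|S|)/\beta\le c_0\gamma$ of the maximum over $S$. Gaussian integration by parts, together with $Q\succeq Q^2$, therefore gives
$$\mathbb E\langle\xi_a,Z\rangle=\beta\,\mathbb E\,\mathrm{tr}\big(Q\,\mathrm{Cov}(\xi_a\mid Z)\big)\ge\beta\,\mathbb E\,\mathrm{tr}\big(Q^2\mathrm{Cov}(\xi_a\mid Z)\big)=\mathbb E\langle\psi_a,Z\rangle\ge c_0\gamma.\tag{5}$$

The payoff $\mathbb E_{a\sim\nu_\omega}\psi_a^\top M_v\psi_a$ is linear in $v$. By (4), every $v$ in the compact convex set $\mathcal D$ has a cluster with payoff at most $\delta^2$. The minimax theorem gives a finitely supported distribution of clusters such that
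$$\mathbb E_\omega\mathbb E_{a\sim\nu_\omega}\psi_a^\top M_v\psi_a\le2\delta^2\qquad\text{for all }v\in\mathcal D.\tag{6}$$

**Step 2: A hidden arm.** Draw $\omega$ from this distribution. Independently draw standard Gaussian vectors $Z_1,\dots,Z_L$, and let
$$Z=L^{-1/2}\sum_{j=1}^LZ_j,\qquad a^*\sim p_\omega(\cdot\mid Z),\qquad\theta=s\Lambda_w^{-1/2}Z_1.$$
Only $Z_1$ enters the bandit instance.

The vector $Z_1-Z/\sqrt L$ is independent of $(\omega,Z,a^*)$. By (5), the variable $\langle\xi_{a^*},Z_1\rangle$ has mean at least $c_0\gamma/\sqrt L$. By Fact 1(a), its second moment is at most $C\delta^2m/L+\delta^2\le C\gamma^2/L$. The Paley–Zygmund inequality gives an absolute constant $p_0>0$ with
$$\Pr\Big(\langle\xi_{a^*},Z_1\rangle\ge\frac{c_0\gamma}{2\sqrt L}\Big)\ge p_0.\tag{7}$$

**Step 3: Adaptive sampling reveals little about the hidden arm.** A *rule* is a randomized procedure that first observes $\theta^{\rm r}+G$. It then repeatedly either stops, or selects an arm $a$ and observes $\langle\phi_a,\theta\rangle+\mathcal N(0,1)$. It is *admissible* if its vector $N$ of pull counts always lies in $\mathcal D$. Let $Y$ be its transcript. We claim that every admissible rule satisfies the mutual information bound
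$$\mathsf I(a^*;Y\mid\omega)\le I_0:=\kappa^3m/L.\tag{8}$$

Given $Y$, the vector $Z_1$ is Gaussian, and its mean and covariance depend only on the transcript. The covariance is
$$I-P=\big(I+s^2\Lambda_w^{-1/2}\Lambda_0\Lambda_w^{-1/2}+s^2M_N\big)^{-1}.$$
Let $P'=I-(I+s^2M_N)^{-1}$. Since $\Lambda_0\preceq\Lambda_w$, we have $I-P\succeq(I-P')/(1+s^2)$. Consequently,
$$P\preceq s^2I+P',\qquad0\preceq P'\preceq I,\qquad P'\preceq s^2M_N,\qquad\mathrm{tr}\,P'\le T.$$

Run independent copies of the rule on $Z_1,\dots,Z_L$. Denote the transcripts by $Y_1,\dots,Y_L$, and the averages of the corresponding matrices by $\bar P$ and $\bar P'$. For large $C_0$, Fact 2 gives $\mathbb E\|\bar P'-\mathbb EP'\|\le s^2$. Since $\mathbb EN\in\mathcal D$, (4) and (6) yield
$$\mathbb E\,\psi_{a^*}^\top\bar P\psi_{a^*}\le s^2\delta^2+s^2\,\mathbb E\,\psi_{a^*}^\top M_{\mathbb EN}\psi_{a^*}+\delta^2\,\mathbb E\|\bar P'-\mathbb EP'\|\le4s^2\delta^2.\tag{9}$$
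Here $a^*$ and $\bar P$ are dependent, and the operator norm bound is what controls this dependence.

Let $\bar Z=\mathbb E[Z\mid Y_{1:L}]$. We can write $Z=\bar Z+(I-\bar P)^{1/2}Z'$, where $Z'$ is standard Gaussian and independent of $(\omega,Y_{1:L})$. Given $(\omega,Y_{1:L})$, the law of $a^*$ is the average of $p_\omega(\cdot\mid Z)$ over $Z'$. The law $\nu_\omega$ is the average of $p_\omega(\cdot\mid Z')$. By the convexity of KL divergence,
$$\mathsf I(a^*;Y_{1:L}\mid\omega)\le\mathbb E\,\mathrm{KL}\big(p_\omega(\cdot\mid Z),\,p_\omega(\cdot\mid Z')\big)=\beta\,\mathbb E\langle\psi_{a^*},Z-Z'\rangle.\tag{10}$$
The log-normalizers cancel because $Z$ and $Z'$ are both standard Gaussian given $\omega$.

For any fixed vector $\psi$, conditioning $e^{\langle\psi,Z\rangle-\|\psi\|^2/2}$ on $Y_{1:L}$ shows that
$$\mathbb E\,e^{\langle\psi,\bar Z\rangle-\psi^\top\bar P\psi/2}=1.$$
Moreover, $Z-Z'=\bar Z-(I-(I-\bar P)^{1/2})Z'$ and $(I-(I-\bar P)^{1/2})^2\preceq\bar P$. Integrating over $Z'$ gives
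$$\mathbb E\,e^{\langle\psi,Z-Z'\rangle-\psi^\top\bar P\psi}\le1.$$
Apply this to $\lambda\psi_a$ for $\lambda>0$, sum over $a\in S$, and use Jensen's inequality. With (9), we obtain
$$\lambda\,\mathbb E\langle\psi_{a^*},Z-Z'\rangle\le2m+4\lambda^2s^2\delta^2.$$
Optimizing $\lambda$ bounds the expectation by $6s\gamma$. Hence (10) is at most $6\beta s\gamma=\kappa^3m$.

Finally, given $\omega$, the transcripts $Y_j$ are independent and the pairs $(a^*,Y_j)$ are identically distributed. So $L\,\mathsf I(a^*;Y_1\mid\omega)\le\mathsf I(a^*;Y_{1:L}\mid\omega)$, which proves (8).

**Step 4: The arm stays hidden in a known catalogue.** Let $\mathbb E_0$ denote expectation over the transcript when $Z_1$ is standard Gaussian. Define
$$\ell(y;\omega,a)=\frac{\Pr(a^*=a\mid\omega,Y=y)}{\nu_\omega(a)}.$$
This function does not depend on the rule, because the posterior of $Z_1$ does not. For every rule, it is the density of the law of $Y$ given $(\omega,a^*=a)$, relative to the law under $\mathbb E_0$.

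The variable $\log\ell(Y;\omega,a^*)$ has mean at most $I_0$ by (8), and its negative part has mean at most $1$. Put $H=e^{(I_0+1)/\kappa}$. By Markov's inequality, $\ell(Y;\omega,a^*)\le H$ with probability at least $1-\kappa$. Hence the function
$$f(y)=\mathbb E_\omega\mathbb E_{a\sim\nu_\omega}\min\{\ell(y;\omega,a),H\}\in[0,1]$$
satisfies $\mathbb E_0f(Y)\ge1-\kappa$ for every admissible rule.

Set
$$n_1=\lceil\kappa^{-2}(T\log(K+1)+\log(1/\kappa))\rceil,\qquad n_2=\lceil H/\kappa^2\rceil.$$
The *catalogue* consists of independent clusters $\omega_1,\dots,\omega_{n_1}$ and, for each $i$, independent arms $a_{i1},\dots,a_{in_2}\sim\nu_{\omega_i}$. Write $\ell_{ik}(y)=\ell(y;\omega_i,a_{ik})$ and
$$F(y)=\frac1{n_1}\sum_i\min\Big\{1,\ \frac1{n_2}\sum_k\min\{\ell_{ik}(y),H\}\Big\}.$$
Fix $y$. Given $\omega_i$, the inner average has mean at most $1$ and variance at most $H/n_2\le\kappa^2$. So each of the $n_1$ terms has mean at least $f(y)-\kappa$. Hoeffding's inequality gives
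$$\Pr\big(F(y)<f(y)-2\kappa\big)\le e^{-2n_1\kappa^2}\le\kappa(K+1)^{-T}.$$

Now allow the admissible rule to depend on the catalogue. Compare it with the rule that makes at most $t$ decisions, each uniform over the $K$ arms and stopping. The transcript law of the former has density at most $(K+1)^T$ relative to that of the latter, and the latter does not depend on the catalogue. Thus the event $F(Y)<f(Y)-2\kappa$ has probability at most $\kappa$, over the catalogue and $\mathbb E_0$. It follows that
$$\mathbb E\,\mathbb E_0F(Y)\ge1-4\kappa.\tag{11}$$

Next, choose a uniformly random index $(i^*,k^*)$. Draw $Z_1$ from its conditional law in Step 2, given $(\omega,a^*)=(\omega_{i^*},a_{i^*k^*})$. Let $q_{ik}=N(a_{ik})/t$ if $(i,k)$ is the first index that carries its arm, and $q_{ik}=0$ otherwise. Then $\sum_{i,k}q_{ik}\le1$. Splitting $\ell_{ik}$ into $\min\{\ell_{ik},H\}$ and the remainder, and using (11), we get
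$$\mathbb E\,q_{i^*k^*}=\mathbb E\frac1{n_1n_2}\sum_{i,k}\mathbb E_0[\ell_{ik}q_{ik}]\le\frac H{n_1n_2}+1-\mathbb E\,\mathbb E_0F(Y)\le5\kappa.\tag{12}$$

**Step 5: The hidden arm is the only good arm.** After averaging over the catalogue, $(\omega_{i^*},a_{i^*k^*},Z_1)$ has the law in Step 2. In particular, $Z_1$ is standard Gaussian. Given the index, it is independent of the clusters and all the other entries. Let
$$U=\max_{(i,k)\ne(i^*,k^*)}|\langle x_{a_{ik}}-x_{o_{i^*}},Z_1\rangle|,$$
where $o_i$ is the base point of $\omega_i$. Split each difference at $x_{o_i}$. For large $C_0$, we have $\log 2n_1\le L$ and $\log 2n_1n_2\le L+I_0/\kappa$. Since $\delta\le\kappa\gamma/L$, Fact 1(a) gives
$$\mathbb EU\le\frac{\kappa\gamma}L\sqrt{2L}+\delta\sqrt{2L+2\kappa^2m/L}\le\frac{5\kappa\gamma}{\sqrt L}.\tag{13}$$

Let $E\subseteq B$ be the set of arms in the catalogue. Run $\pi_E$ on $I(E,\theta)$ for $t$ rounds, and stop early once it has made $t_0$ pulls outside $E$. After subtracting the known vector $g_E$ from the observations, this is an admissible rule.

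Consider the event that all four of the following hold:
$$\langle\xi_{a^*},Z_1\rangle\ge\frac{c_0\gamma}{2\sqrt L},\qquad U\le\frac{c_0\gamma}{4\sqrt L},\qquad q_{i^*k^*}\le\frac12,\qquad\|\Phi\theta\|_\infty\le\frac18.$$
By (7), (13), (12), safety and Markov's inequality, its probability is at least $p_0-20\kappa/c_0-10\kappa-8s$. This is at least $p_0/2$ for small $\kappa$.

On this event the instance is valid, and every arm other than $a^*$ has gap at least $sc_0\gamma/(4\sqrt L)$. No other index carries $a^*$, so $a^*$ is pulled at most $t/2$ times. Either the run makes $t_0$ pulls outside $E$, or it lasts $t$ rounds. Its regret is therefore at least
$$\min\Big\{\frac{t_0}4,\ \frac t2\cdot\frac{sc_0\gamma}{4\sqrt L}\Big\}\ge\frac{sc_0C_1R}8 .$$
The expected regret on every valid instance is at most $R$. Hence $R\ge p_0sc_0C_1R/16$, which is false for large $C_1$. ∎

## 4 WIDTH-ELIM: Leveraging Offline Data with the Drift Structure

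The policy is phased elimination with the designs of (3). Since the surviving set depends on $\hat X$, we first split $\hat X$ into independent copies by the standard device of adding Gaussian noise.

> **Algorithm 1: Policy WIDTH-ELIM**
>
> 1. Set $J=\lceil\log_2T\rceil$, $\rho=C\log T$ and $B_0=\mathcal A$.
> 2. Draw independent standard Gaussian vectors $G'_0,\dots,G'_{J-1}$, with average $\bar G'$. Set $\hat X_k=\hat X+\sqrt J\,\Phi^{\rm r}(G'_k-\bar G')$.
> 3. For $k=0,\dots,J-1$, with $\epsilon_k=2^{-k}$:
>    - If $c(B_k,\epsilon_k)>T\epsilon_k$, go to line 4.
>    - Choose $w_k$ with $W(B_k,w_k)\le\epsilon_k$ and cost at most $c(B_k,\epsilon_k)+1$.
>    - Round $w_k+w_0+e_1$ to an integer vector $N_k$ as in Appendix B. Pull each arm $a$ exactly $N_k(a)$ times.
>    - Set $\hat\mu_k=\hat X_k-\Phi\Lambda_{N_k}^{-1}\sum_t\phi_{A_t}(\hat X_k(A_t)-r_t)$, where the sum is over this phase.
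>    - Set $B_{k+1}=\{a\in B_k:\hat\mu_k(a)\ge\max_{B_k}\hat\mu_k-\rho\epsilon_k\}$.
> 4. Pull any surviving arm in the remaining rounds.

The policy halts whenever round $T$ is reached.

### 4.1 Instance-Independent Regret Bounds

**Theorem 2.** *For every drift structure and every $(\mu,u)$, WIDTH-ELIM has expected regret at most $C(\Gamma_T+1)\log^3T$.*

Theorem 2 is proved in Appendix B. Together with Theorem 1, it answers (Q):
$$\frac{\Gamma_T}{C(\log T+\log\log 8K)^{5/2}}-1\ \le\ \mathrm{Reg}^*_T\ \le\ C(\Gamma_T+1)\log^3T.$$

### 4.2 Special Case: Linear Bandits

For a finite $E\subset\mathbb R^d$, let $\mathrm{Lin}_T(E)$ be the minimax regret of the linear bandit on $E$, with standard Gaussian noise, no offline data, and $|\langle x,\theta\rangle|\le1/2$ on $E$. Let
$$\mathsf w(E)=\inf_\lambda\ \mathbb E\max_{x\in E}\Big\langle x,\Big(\sum_{y\in E}\lambda(y)yy^\top\Big)^{-1/2}Z\Big\rangle,$$
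where $\lambda$ ranges over positive probability vectors on $E$, and the inverse is taken on the span of $E$.

**Corollary 1.** *Let $\mathcal X\subset\mathbb R^d$ have $K$ elements, and let $\Psi=\min\{T,\sqrt T\max_{E\subseteq\mathcal X}\mathsf w(E)\}$. Then*
$$\frac{\Psi}{CL^{5/2}}-1\le\max_{E\subseteq\mathcal X}\mathrm{Lin}_T(E)\le C(\Psi+1)\log^3T.$$

*Proof.* For $\mathcal A\subseteq\mathcal X$, let $\Phi=\Phi^{\rm f}$ list its elements in coordinates of their span. By homogeneity, $c(B,\epsilon)\le\mathsf w(B)^2/\epsilon$, with equality for $B=\mathcal A$. Thus $\Gamma_T\le\Psi$, with equality when $\mathcal A$ maximizes $\mathsf w$.

A linear bandit policy for $E\subseteq\mathcal A$ serves as $\pi_E$ after $3/4$ is subtracted from the rewards. Theorem 1 then gives the lower bound. For the upper bound, apply Theorem 2 with $\mu=\frac12\mathbf 1+\Phi\theta$, $u=-\theta$ and $\hat X=\frac12\mathbf 1$. ∎

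So whenever adaptivity beats the rate $\mathsf w(\mathcal X)\sqrt T$ by a large factor, the advantage can be removed by deleting actions.

## 5 Generalization to Worst-Case Drift in an Arbitrary Norm

Let $\mathcal V\subseteq\mathbb R^K$ be a known nonempty convex set with $\mathcal V=-\mathcal V$, such as a ball of any norm. Replace (2) by
$$\hat X=\mu+b+\Phi^{\rm r}G+\Phi^{\rm f}u,\qquad b\in\mathcal V,$$
and let $\mathrm{Reg}_T^*(\mathcal V)$ include a supremum over $b$.

The perturbations of $\mu$ that the offline data cannot rule out form the set $\mathcal H=\mathcal V+\{\Phi\theta:\|\theta^{\rm r}\|\le1\}$. Define
$$\mathrm{Mod}(B,w)=\sup\Big\{h(a)-h(a'):\ a,a'\in B,\ h\in\mathcal H,\ \|h\|_\infty\le1,\ \sum_iw(i)h(i)^2\le1\Big\},$$
and let $\Gamma_T(\mathcal V)$ be (3) with $\mathrm{Mod}$ in place of $W$.

**Theorem 3.** *For every $\mathcal V$ and $\Phi$,*
$$\Gamma_T(\mathcal V)/C-1\le\mathrm{Reg}_T^*(\mathcal V)\le C(\Gamma_T(\mathcal V)+1)\log^3(KT).$$

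Theorem 3 is proved in Appendix C. Its proof is much simpler than that of Theorem 1, but the bound is sharp only when $\log K$ is small. The example in Section 2.2, with $\mathcal V=\{0\}$, shows that a power of $\log K$ is unavoidable for this formula.

For the per-arm bounds of [5] with Gaussian samples, put $\sigma_a=V(a)+T_{\rm S}(a)^{-1/2}$ and $k(\epsilon)=\#\{a:\sigma_a>\epsilon\}$. Every $h\in\mathcal H$ satisfies $|h(a)|\le\sigma_a$, and every single-coordinate vector that satisfies this bound lies in $\mathcal H$. For $\epsilon<1$, it follows that $c(\mathcal A,\epsilon)\ge k(\epsilon)/\epsilon$ and $c(B,\epsilon)\le4k(\epsilon/2)/\epsilon$. Therefore
$$\Gamma_T(\mathcal V)=\Theta\Big(\sup_{0<\epsilon<1}\min\{T\epsilon,\ k(\epsilon)/\epsilon\}\Big).$$
This refines (1) by using the whole profile of $V$.

## 6 Conclusion and Remarks

Under Gaussian and subspace drift, the value of offline data is given by a design problem for the Gaussian width, and adaptive exploration cannot substantially improve on it in the worst case. Under a worst-case bound in any norm, a modulus of continuity plays the same role, up to powers of $\log(KT)$.

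Our results assume Gaussian noise and a known drift structure. We have not optimized the logarithmic factors, and we do not claim an efficient implementation for exponentially many arms. We leave open a formula for worst-case norm bounds that loses only powers of $\log T$ and $\log\log K$.

## Appendix A: Auxiliary Results

**Fact 1** (see [9]). Let $y_1,\dots,y_n$ be vectors, and let $X_i=\langle y_i,Z\rangle$.

- **(a)** If all $\|y_i\|\le\delta$, then $\mathbb E\max X_i\le\delta\sqrt{2\log n}$, $\mathbb E\max|X_i|\le\delta\sqrt{2\log2n}$ and $\mathbb E\max X_i^2\le C\delta^2\log2n$. Moreover, $\max X_i$ exceeds its mean by $\delta z$ with probability at most $e^{-z^2/2}$.
- **(b)** (Sudakov.) If the $y_i$ are $\delta$-separated, then $\mathbb E\max X_i\ge\delta\sqrt{\log n}/C$.
- **(c)** The diameter of $\{y_i\}$ is at most $\sqrt{2\pi}\,\mathbb E\max X_i$.
- **(d)** The expectation of a convex function of a centred Gaussian vector is nondecreasing in its covariance matrix.

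**Fact 2.** Let $P_1,\dots,P_n$ be i.i.d. positive semidefinite matrices with $\|P_1\|\le b$, $\|\mathbb EP_1\|\le1$ and $\mathrm{tr}\,\mathbb EP_1\le\tau$, where $\tau\ge1$. Then
$$\mathbb E\Big\|\frac1n\sum_jP_j-\mathbb EP_1\Big\|\le C\Big(\sqrt{\frac{b\log2\tau}n}+\frac{b\log2\tau}n\Big).$$

This is the intrinsic-dimension matrix Bernstein inequality [20, Corollary 7.3.2]. As the variance bound, take $b/n$ times the matrix obtained from $\mathbb EP_1$ by raising its top eigenvalue to $1$.

## Appendix B: Proof for Theorem 2

**Rounding.** In every executed phase, $c(B_k,\epsilon_k)\le T\epsilon_k$, and hence $c(B_k,\epsilon_k)\le\Gamma_T$. Thus $\tilde w=w_k+w_0+e_1$ satisfies
$$\mathrm{cost}_{B_k,\epsilon_k}(\tilde w)\le2\Gamma_T+3,\qquad1\le|\tilde w|\le4T.$$
Let $x_a=\Lambda_{\tilde w}^{-1/2}\phi_a$. We have $\|x_1\|\le1$ and $W(\mathcal A,w_0)\le1$, so Fact 1(c) gives $\|x_a\|\le4$ for every arm.

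Draw $n=\lceil C|\tilde w|\log T\rceil$ arms independently from $\tilde w/|\tilde w|$, and let $N$ count them. Apply Fact 2 to the matrices $|\tilde w|x_ax_a^\top$, with $b=\tau=16|\tilde w|$. With probability at least $3/4$, their average is within $1/2$ of its mean in operator norm, which implies $\Lambda_N\succeq\Lambda_{\tilde w}/2$. With probability at least $1/2$, the cost of $N$ is at most twice its mean. So there is an integer vector $N_k$ with
$$\Lambda_{N_k}\succeq\tfrac12\Lambda_{w_k},\qquad\mathrm{cost}_{B_k,\epsilon_k}(N_k)\le C(\Gamma_T+1)\log T.$$

**Accuracy.** The vectors $G_k=G+\sqrt J(G'_k-\bar G')$ are jointly Gaussian and uncorrelated, each with covariance $JI$. Hence $G_k$ is independent of $B_k$ and $N_k$. We have $\hat X_k=\mu+\Phi(G_k,u)$, and so
$$\hat\mu_k-\mu=\Phi\Lambda_{N_k}^{-1}\Big((G_k,0)+\sum_t\phi_{A_t}(r_t-\mu(A_t))\Big).$$
Given the earlier phases, this error is centred Gaussian, with covariance at most $2J\,\Phi\Lambda_{w_k}^{-1}\Phi^\top$. By Fact 1, its range over $B_k$ is at most $C\sqrt{J\log T}\,\epsilon_k\le\rho\epsilon_k$, except with probability $T^{-2}$. Such failures contribute at most $1$ to the expected regret.

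**Regret.** If no failure occurs, an optimal arm always survives, and every arm of $B_k$ has gap at most $4\rho\epsilon_k$. Phase $k$ then incurs regret at most
$$4\rho\,\mathrm{cost}_{B_k,\epsilon_k}(N_k)\le C(\Gamma_T+1)\log^2T.$$
If the loop exits early at $k$, then $T\epsilon_k\le\Gamma_T$. If it finishes, then $T\epsilon_J\le1$. In both cases, the remaining rounds incur regret at most $4\rho(\Gamma_T+1)$. Summing over at most $J$ phases proves the theorem. ∎

## Appendix C: Proof for Theorem 3

**Lower bound.** Take a policy with worst-case regret at most $R=\mathrm{Reg}^*_T(\mathcal V)+1$. Fix $B$ and $\epsilon$, and let $t=\lceil129R/\epsilon\rceil$. If $t>T$, then $T\epsilon\le129R$.

Otherwise, let $v$ be the expected pull counts in the first $t$ rounds when $\mu=g_B$, $b=0$ and $u=0$. Its cost is at most $\epsilon t+2R\le CR$. Suppose that $\mathrm{Mod}(B,v)>\epsilon$, with witness $h=b'+\Phi\theta$. Consider the two instances
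$$\mu=g_B\pm h/16,\qquad b=\mp b'/16,\qquad u=\mp\theta^{\rm f}/16.$$
The KL divergence from the base instance to either one is at most $1/256$. The argument of Lemma 1 gives $R\ge t\epsilon/128$, which is false. So $\mathrm{Mod}(B,v)\le\epsilon$. Adding a vanishing mass to every arm shows that $c(B,\epsilon)\le CR$. Thus $\Gamma_T(\mathcal V)\le CR$.

**Upper bound.** Use Algorithm 1 with $\mathrm{Mod}$ in place of $W$, with $\rho=C\log(KT)$, and with the following sampling and elimination steps.

Fix a phase, write $w=w_k$, and take $a,a'\in B_k$. The supremum that defines $\mathrm{Mod}$ is over an intersection of three convex sets, whose relative interiors all contain $0$. The support function of such an intersection is the infimal convolution of the three support functions, and the infimum is attained [18, Corollary 16.4.1]. So $e_a-e_{a'}=\alpha+\alpha'+\alpha''$, where $\Phi^{{\rm f}\top}\alpha=0$ and
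$$\sup_{b\in\mathcal V}\langle\alpha,b\rangle+\|\Phi^{{\rm r}\top}\alpha\|+\Big(\sum_i\frac{\alpha'(i)^2}{w(i)}\Big)^{1/2}+\|\alpha''\|_1\le\epsilon_k.$$
We estimate the three parts of $\mu(a)-\mu(a')$ separately.

- Estimate $\langle\alpha,\mu\rangle$ by $\langle\alpha,\hat X_k\rangle$. The error is Gaussian, with bias at most $\epsilon_k$ and variance at most $J\epsilon_k^2$.
- For $\langle\alpha',\mu\rangle$, pull $\lceil|w|\rceil$ arms drawn independently from $w/|w|$, and average $|w|\alpha'(A_t)r_t/w(A_t)$. This is unbiased, with variance at most $2\epsilon_k^2$. Take the median over $\lceil C\log(KT)\rceil$ such batches, which are shared by all pairs.
- Estimate $\langle\alpha'',\mu\rangle$ by $0$, with error at most $\epsilon_k$.

With probability at least $1-T^{-2}$, all differences within $B_k$ are estimated to accuracy $\rho\epsilon_k$. Eliminate $a'$ if some estimate of $\mu(a)-\mu(a')$ exceeds $\rho\epsilon_k$, unless this would eliminate every arm.

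As in Appendix B, if no failure occurs, an optimal arm survives and the arms of $B_k$ have gap at most $4\rho\epsilon_k$. Each batch has expected cost at most $\Gamma_T(\mathcal V)+2$. The final rounds and the failures are bounded as before. The expected regret is therefore at most
$$CJ\rho\log(KT)\,(\Gamma_T(\mathcal V)+1)\le C(\Gamma_T(\mathcal V)+1)\log^3(KT).\qquad∎$$
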